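\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\T}{\mathcal{T}}
\newcommand{\Tf}{\mathcal{T}_{\mathrm{floor}}}
\newcommand{\Tm}{\mathcal{T}_{\mathrm{max}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FWER}{\mathrm{FWER}}
\newcommand{\toP}{\xrightarrow{\Pr}}

\title{\textbf{A Short Proof of the Consistency of\\
Dithered Differential Step-Down Thresholding}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of Kharin's consistency theorem for dithered
differential step-down thresholding (DSDT). The theorem states that, for any
floor detection threshold, the family-wise error rate tends to zero and
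separated deterministic components are recovered exactly. The original proof
uses limit theorems for maxima of mixing sequences and a case analysis of the
stopping rule. We replace the limit theorems by one application of Markov's
inequality to a sliding window, and the case analysis by one inequality for
the stopping threshold. The mixing, extremal index and domain of attraction
hypotheses turn out to be unnecessary: it suffices that the noise is stationary
and that its maximum concentrates. The same argument gives the non-asymptotic
error bounds for any number of dithers.
\end{abstract}

\noindent\textbf{Keywords:} family-wise error rate; model order selection;
randomized grid dithering; stability of maxima; stationary sequence.

\medskip
\noindent\textbf{MSC 2020:} 60G70, 60G10, 62G32.

\section{Introduction}

This note concerns model order selection, that is, counting the signals among
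$M$ noisy statistics. A single low threshold detects weak signals but also
admits noise. The DSDT algorithm of \citet{Kharin2026} descends along a randomly
shifted grid of thresholds and halts when one step adds two or more statistics.
The main result of that paper, its Theorem~4, says that this rule suppresses
false alarms however low the floor detection threshold is, and that it recovers
the order when the signals are separated.

We prove this theorem from first principles. Its probabilistic core is that the
spacing $G$ between the two largest noise components tends to zero. Kharin
compares the maxima of the two halves of the noise and controls them by
Lemma~3.3.2 and Theorem~3.3.3 of \citet{Leadbetter1983}. These are the
asymptotic independence of block maxima under condition $D(u_n)$ and the
extremal types theorem for stationary sequences.

Our observation is that independence plays no role. All translates of a window
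have maxima with the same law. If this law is concentrated near a point, then
most translates have their maximum near that point, whatever their dependence.
An isolated noise maximum would force a fixed proportion of the translates to be
exceptional, so Markov's inequality makes it unlikely. The same count accounts
for the sites occupied by signals, whose removal destroys stationarity.

Several ingredients come from earlier work. The algorithm, the statement of the
theorem, the error bounds in terms of the variable $W$ below, and the idea of
comparing $G$ with maxima over smaller blocks are due to \citet{Kharin2026}.
Part~(a) of our Lemma~\ref{scan} is also his argument. Earlier selection rules
based on spacings include those of \citet{Burridge2006} and
\citet{Passemier2012}. The uniformity produced by a dither is classical
\citep{Gray1993}, and the study of maxima that concentrate goes back to
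\citet{Gnedenko1943}. \citet{Samorodnitsky2013} constrain the location of a
maximum by shifting the window of a stationary process. For Gaussian fields,
\citet{Chatterjee2008} and \citet{Ding2015} deduce the existence of many
near-maximal values from concentration of the maximum. Our Lemma~\ref{window}
is in the spirit of these last three works but uses none of their results.

The contributions are: (i) a first-moment inequality for the two largest noise
components under stationarity alone; (ii) a proof of the consistency theorem
that uses no extreme value theory and needs weaker hypotheses; and (iii) a
non-asymptotic error bound in terms of the fluctuations of the noise maximum.
We do not revisit Kharin's results on deterministic grids or on sharp rate
constants, which the consistency theorem does not use.

\section{Problem Formulation and Algorithm}

\subsection{Observation Model and Risk}

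Let $\{\varepsilon_i\}$ be a strictly stationary sequence, indexed by
$\mathbb{Z}$ without loss of generality. For each $M$ we observe
$\mathcal{V}=(V_1,\dots,V_M)$, where
\[
V_i=d_i+\varepsilon_i
\]
and the deterministic shifts $d_i\ge0$ may depend on $M$. The sites in
$S=\{i\le M:d_i>0\}$ carry the \emph{deterministic components}, and those in
$N_M=\{1,\dots,M\}\setminus S$ carry the \emph{noise components}. The model
order $\nu=|S|$ satisfies $\nu=o(M)$ and $M-\nu\ge2$. We write $X_1\ge X_2$ for
the two largest noise components and put $G=X_1-X_2$. Limits are taken as
$M\to\infty$, and $\min\emptyset=+\infty$.

A threshold $\T$ selects the set $\{i:V_i\ge\T\}$, whose size is denoted by
$\hat\nu(\T)$. A \emph{false alarm} is the selection of a noise component, that
is, the event $\{X_1\ge\T\}$. Its probability is the family-wise error rate
(FWER). The \emph{risk} of an estimator $\hat\nu$ is $\Pr(\hat\nu\ne\nu)$.

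\subsection{Algorithm}

Fix a step $\Delta>0$ and thresholds $\Tm\in\mathbb{R}$ and
$\Tf\in[-\infty,\Tm]$. Both thresholds may be measurable functions of
$\mathcal{V}$. Draw $\xi\sim\mathrm{Unif}(0,\Delta)$ independently of
$\mathcal{V}$ and define the grid
\[
\T_k=\Tm+\xi-k\Delta,\qquad k\in\mathbb{Z}.
\]
We call $[\T_k,\T_{k-1})$ the $k$th \emph{cell}. DSDT stops at the step
\[
s=\min\{k\ge1:\ \hat\nu(\T_k)-\hat\nu(\T_{k-1})\ge2
\ \text{ or }\ \T_k\le\Tf\ \text{ or }\ \hat\nu(\T_k)=M\}.
\]
It selects with the threshold $\hat\T=\T_{s-1}$ and returns
$\hat\nu_{\mathrm{DSDT}}=\hat\nu(\hat\T)$. The first stopping condition says
that the $k$th cell contains at least two statistics.

\section{Assumptions and preliminary results}

\subsection{Deterministic shifts}

The following assumption is needed only for exact recovery. It consists of
Assumption~1(b) and condition~(2) of \citet{Kharin2026}.

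\begin{assumption}\label{shifts}
(a) The shifts at distinct sites of $S$ differ by at least $C_S(M)$, where
$C_S(M)\to\infty$ and $\max_{i\in S}|\varepsilon_i|=o_{\Pr}(C_S(M))$.

(b) $\Pr\big(\min_{i\in S}V_i>\max(X_1,\Tf)+\Delta\big)\to1$.
\end{assumption}

Let $\Omega$ be the event that
\begin{equation}\label{omega}
|V_i-V_j|>\Delta\ \text{ for all distinct } i,j\in S,\qquad
\min_{i\in S}V_i>\max(X_1,\Tf)+\Delta,\qquad X_1<\Tm .
\end{equation}
It contains Kharin's event $\Omega_S\cap\Omega_D$.

\subsection{Noise assumptions}

Call a sequence of random variables $R_M$ \emph{stable} if $R_M-c_M\toP0$ for
some constants $c_M$.

\begin{assumption}\label{noise}
(a) Either (i) one of the sequences $X_1=\max_{i\in N_M}\varepsilon_i$ and
$\max_{1\le i\le M}\varepsilon_i$ is stable, or (ii) $X_1-X'\toP0$, where $X'$
is a noise component at a (random) site other than that of $X_1$.

(b) $\Pr(X_1\ge\Tm)\to0$.
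\end{assumption}

\textbf{Remark 1.} Assumption~2 of \citet{Kharin2026} implies
Assumption~\ref{noise}. Besides (b), it requires condition $D(u_n)$, an extremal
index $\theta\in(0,1]$, a maximum domain of attraction, and convergence in
distribution of $a_n^{-1}(X_1-b_n)$, where $n=M-\nu$. It further requires one of
two conditions. The first is $a_n\to0$. Then
$X_1-b_n=a_nO_{\Pr}(1)\toP0$, which gives (i). The second is that $\theta<1$ and
that (ii) holds with $X'$ the second-largest value in the cluster of $X_1$.

\begin{lemma}\label{window}
Let $1\le m\le M/3$, let $B\subset\{1,\dots,m\}$ be nonempty, and put
$Z=\max_{i\in B}\varepsilon_i$. Then, for all $u\le v$,
\begin{equation}\label{markov}
\Pr(X_2<u\ \text{ or }\ X_1>v)\le\frac{(M+m)\Pr(Z\notin[u,v])+\nu}{|B|}.
\end{equation}
\end{lemma}

\begin{proof}
Consider the windows $t+B$ for integers $-m<t<M$. Let
$Z_t=\max_{i\in B}\varepsilon_{t+i}$, and let $A_t$ be the smallest $i\in B$
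attaining this maximum. By stationarity, the law of $(Z_t,A_t)$ does not depend
on $t$. Call a window \emph{bad} if $Z_t\notin[u,v]$ or $t+A_t\in S$. Since
\[
\sum_t\Pr(t+A_t\in S)=\sum_t\Pr(t+A_0\in S)=\E\,\#\{t:t+A_0\in S\}\le\nu,
\]
the expected number of bad windows is at most the numerator in \eqref{markov}.

Let $j$ be the site of $X_1$, with ties broken arbitrarily. Exactly $|B|$
windows contain $j$. If $X_1>v$, they are all bad. If $X_2<u$, every window with
$0\le t\le M-m$ that avoids $j$ is bad: its site $t+A_t$ either lies in $S$ or
is a noise site other than $j$, and then $Z_t\le X_2<u$. There are at least
$M-m+1-|B|\ge|B|$ such windows. In both cases at least $|B|$ windows are bad,
and Markov's inequality gives \eqref{markov}.
\end{proof}

\begin{lemma}\label{gap}
Assumption~\ref{noise}(a) implies $G\toP0$.
\end{lemma}

\begin{proof}
In case (ii), $0\le G\le X_1-X'$. In case (i), put $m=\lfloor M/3\rfloor$ and
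take $B=N_m$ or $B=\{1,\dots,m\}$, according to which sequence is stable. Then
$|B|\sim M/3$ and $Z-c_m\toP0$. For $\eta>0$, Lemma~\ref{window} with
$[u,v]=[c_m-\eta,c_m+\eta]$ gives
\[
\Pr(G>2\eta)\le\frac{(M+m)\Pr(|Z-c_m|>\eta)+\nu}{|B|}\to0. \qedhere
\]
\end{proof}

\section{Consistency Analysis}

Put $Y=\max(X_2,\Tf)$, and let $\mathcal{E}$ be the event that some grid point
lies in $(Y,X_1]$. This interval is empty if $Y\ge X_1$. Given $\mathcal{V}$,
the distance from $X_1$ down to the grid is uniform on $[0,\Delta)$. Hence
\begin{equation}\label{cut}
\Pr(\mathcal{E}\mid\mathcal{V})=W/\Delta,\qquad
W=\min\big((X_1-Y)_+,\Delta\big)=\min\big(G,(X_1-\Tf)_+,\Delta\big).
\end{equation}
The next lemma is deterministic.

\begin{lemma}\label{scan}
(a) If $X_1<\Tm$, a false alarm of DSDT implies $\mathcal{E}$.

(b) On $\Omega$, DSDT selects every deterministic component, and $\mathcal{E}$
implies a false alarm.
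\end{lemma}

\begin{proof}
(a) We have $\T_{s-1}\le X_1<\T_0$, so $X_1$ lies in a cell with index
$1\le k<s$. The algorithm did not stop at step $k$, so $\T_k>\Tf$ and $X_1$ is
alone in this cell. Thus $Y<\T_k\le X_1$.

(b) The only statistics above $Y$ are the deterministic components and possibly
$X_1$. By \eqref{omega}, they are pairwise more than $\Delta$ apart. So no
stopping condition holds at a step with $\T_k>Y$: the cell contains at most one
statistic, $\T_k>\Tf$, and $X_2$ is not yet counted. Therefore
\[
\T_s\le Y .
\]
It follows that $\hat\T=\T_s+\Delta\le Y+\Delta<\min_{i\in S}V_i$. It also
follows that every grid point above $Y$ is at least $\T_{s-1}=\hat\T$, so
$\mathcal{E}$ implies $\hat\T\le X_1$.
\end{proof}

We first obtain the non-asymptotic bounds of
\citet[Theorem~2 and Lemma~5]{Kharin2026}.

\begin{theorem}\label{finite}
For any shifts and any joint law of the noise, stationary or not,
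\begin{gather*}
\FWER_{\mathrm{DSDT}}\le\Pr(X_1\ge\Tf),\qquad
\FWER_{\mathrm{DSDT}}\le\E[W]/\Delta+\Pr(X_1\ge\Tm),\\
\big|\Pr(\hat\nu_{\mathrm{DSDT}}\ne\nu)-\E[W]/\Delta\big|\le\Pr(\Omega^c).
\end{gather*}
\end{theorem}

\begin{proof}
The first bound holds because $\hat\T\ge\Tf$, by the definition of $s$ and
$\T_0\ge\Tf$. The second follows from Lemma~\ref{scan}(a) and \eqref{cut}. By
Lemma~\ref{scan}, the events $\{\hat\nu_{\mathrm{DSDT}}\ne\nu\}$ and
$\mathcal{E}$ coincide on $\Omega$, which gives the third.
\end{proof}

We now prove the main theorem. By Remark~1, it contains Theorem~4 of
\citet{Kharin2026}, including the cases of no floor ($\Tf=-\infty$) and of
data-dependent thresholds.

\begin{theorem}\label{main}
Let Assumption~\ref{noise} hold, and let the floor detection threshold be
arbitrary.

(a) Under Assumption~\ref{shifts}, $\Pr(\hat\nu_{\mathrm{DSDT}}\ne\nu)\to0$.

(b) For arbitrary deterministic shifts, $\FWER_{\mathrm{DSDT}}\to0$.
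\end{theorem}

\begin{proof}
For every $\eta>0$ we have $\E[W]\le\eta+\Delta\Pr(G>\eta)$, so $\E[W]\to0$ by
Lemma~\ref{gap}. Theorem~\ref{finite} and Assumption~\ref{noise}(b) now give
(b). For (a), it remains to check that $\Pr(\Omega)\to1$. The first condition in
\eqref{omega} holds with probability tending to one because
$|V_i-V_j|\ge C_S(M)-2\max_{l\in S}|\varepsilon_l|\toP\infty$. The other two are
covered by Assumptions~\ref{shifts}(b) and~\ref{noise}(b).
\end{proof}

\section{Convergence analysis}

The proof of the main theorem is complete, and the remaining sections record
by-products. Run DSDT with $K\ge1$ independent dithers, all independent of
$\mathcal{V}$, and let $\hat\nu_K$ be the smallest of the $K$ estimates. Part~(a)
below recovers the error bounds of \citet[Theorem~5]{Kharin2026}.

\begin{theorem}\label{rate}
(a) Theorem~\ref{finite} holds for $\hat\nu_K$ with $\E[(W/\Delta)^K]$ in place
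of $\E[W]/\Delta$.

(b) For stationary noise, $1\le m\le M/3$, $Z=\max_{1\le i\le m}\varepsilon_i$
and any $c\in\mathbb{R}$,
\[
\E\big[(W/\Delta)^K\big]\le
\frac{M+m}{m}\,\E\big[(2|Z-c|/\Delta)^K\big]+\frac{\nu}{m}.
\]
\end{theorem}

\begin{proof}
(a) The estimator $\hat\nu_K$ selects with the largest of the $K$ thresholds, so
it selects a statistic exactly when all runs do. Hence Lemma~\ref{scan} holds
for it with $\mathcal{E}$ replaced by the intersection of the $K$ corresponding
events. These are independent given $\mathcal{V}$, so their intersection has
conditional probability $(W/\Delta)^K$. The proof of Theorem~\ref{finite} then
applies.

(b) For $x>0$, Lemma~\ref{window} with $B=\{1,\dots,m\}$ and
$[u,v]=[c-x/2,c+x/2]$ gives
\[
\Pr(W>x)\le\Pr(G>x)\le\frac{M+m}{m}\Pr(2|Z-c|>x)+\frac{\nu}{m}.
\]
Integrate against the probability density $Kx^{K-1}/\Delta^K$ on $(0,\Delta)$.
\end{proof}

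\section{Extensions and Generalizations}

1. Theorem~\ref{main} covers noise that the original hypotheses exclude. Take a
standard stationary Gaussian sequence with convex correlations $\rho_k\to0$ such
that $\rho_k\ln k$ eventually increases to infinity. \citet{Mittal1975} proved
that
\[
\rho_M^{-1/2}\Big(\max_{1\le i\le M}\varepsilon_i-(1-\rho_M)^{1/2}b_M\Big)
\Rightarrow\mathcal{N}(0,1),\qquad
b_M=\sqrt{2\ln M}-\frac{\ln(4\pi\ln M)}{2\sqrt{2\ln M}}.
\]
Thus the maximum is stable and Assumption~\ref{noise}(a) holds. For
$\rho_k=(\ln(e+k))^{-1/2}$, this limit gives
$\max_{i\le M}\varepsilon_i-b_M\toP-1/\sqrt2$. The levels $u_M$ with
$M\Pr(\varepsilon_1>u_M)=\tau>0$ satisfy $u_M-b_M\to0$. Hence
$\Pr(\max_{i\le M}\varepsilon_i\le u_M)\to1$, and the extremal index is zero.

2. Lemma~\ref{window} holds for a stationary field on $\mathbb{Z}^p$ observed on
$\{1,\dots,L\}^p$, with $3m\le L$, $B\subset\{1,\dots,m\}^p$, and $(L+m)^p$ in
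place of $M+m$. The proof is the same, with ties broken lexicographically,
because $(L-m+1)^p\ge2|B|$. Theorem~\ref{main} therefore extends to stationary
fields with a stable maximum.

3. Let $r\ge2$, $M-\nu\ge r$ and $(r+1)m\le M$. Then Lemma~\ref{window} holds
with the $r$th largest noise component $X_r$ in place of $X_2$. Indeed, at least
$M-m+1-(r-1)|B|\ge|B|$ windows with $0\le t\le M-m$ avoid the sites of the $r-1$
largest noise components. So Assumption~\ref{noise}(a)(i) implies
$X_1-X_r\toP0$. This is the property used in \citet[Section~6]{Kharin2026} for
the rule that stops at a cell containing $r$ statistics.

\section{Conclusion}

The consistency of DSDT rests on two elementary facts. For separated signals,
the algorithm errs exactly when its grid has a point in
$(\max(X_2,\Tf),X_1]$. For stationary noise with a stable maximum, this interval
is short with high probability, by a count of windows. Together they prove
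Kharin's theorem without mixing conditions or extreme value limit laws.

\end{document}
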